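# Correspondence-free Learning of Interacting Percepts

Claude

*Autonomous unpublished manuscript*

## Abstract

*We consider learning a mapping from unordered sets of inputs and outputs when every output may depend on all the inputs. We show that continuity can replace the independence assumed in earlier work. With at least three points and two output dimensions, a nondegenerate Lipschitz map that treats its inputs symmetrically is stably determined by its output sets. For locally uniform inputs, the correspondences can be read out of any accurate set predictor by letting inputs trade places. We also determine the cost of noise. At fixed accuracy, if the noise level is $\sigma$ times the spacing of the outputs, the missing correspondences cost a constant factor in training data for bounded $\sigma$, and a worst-case factor $\exp(\Theta(\sigma\sqrt{\log\sigma}))$ for large $\sigma$. The upper bound holds for all set sizes and allows outliers of unknown distribution.*

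## 1 Introduction

Supervised learning normally starts from inputs that are paired with their outputs. Jonsson and Felsberg [11] dropped the pairing: a training sample is a set of inputs and a set of outputs, with no indication of which belongs to which. One of their motivations was the *perception-action map*, which takes the list of percepts before an action to the list after it. They summed the channel encodings of each set, fitted a linear map between the sums, and related the limit to the fit from known pairs. This rests on superposition. The inputs are independent, and each output depends on a single input. Superposition fails as soon as percepts interact, for example when one object pushes another.

Most later theory also assumes independent pairs. Bai and Hsing [1] and Jiao, Wu and Xu [10] determined when dependence can be detected from one such sample. For many samples, Beier et al. [2] gave a convergent non-parametric estimator, Bi et al. [3] obtained a parametric rate that is uniform in the set size, and Chen et al. [6] proved agnostic learning bounds. Wei and Lu [15] treat unlabeled interacting particles, but assume a stochastic differential equation driven by potentials. For a general interacting map, we know of no earlier result showing that the data determine the correspondences at all.

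In this paper, we show that they do. Let two inputs move continuously until they have traded places. The output set then returns to itself, but two of its points have also traded places, and these are the outputs of the two inputs. A second exchange tells them apart. We make this argument quantitative, turn it into an algorithm, and find how much noisy data is necessary and sufficient.

Several ingredients have earlier sources. The permutation induced by a loop is classical monodromy, which appears in set prediction as an obstruction [16]. Our exchange paths are generalized flows in the sense of Brenier [5], and the algorithm is a form of self-correction [4]. The estimator is a tournament [8] whose tests use higher cumulants to gain resolution, as in fluctuation microscopy [7], [13]. The lower bound combines the idea of point patterns without low frequencies [14] with the spectral bound on permanents of Han and Niles-Weed [9].

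Sect. 2 gives the model and the algorithm. The three theorems are stated and proved in Sect. 3, and Sect. 4 contains examples.

## 2 Correspondences from Exchanges

### 2.1 Notation and Problem Formulation

A *scene* is a random list $X=(x_1,\dots,x_m)$ of points in $\mathbb R^d$. The points lie in a fixed family of disjoint cubes of diameter at most $\ell$, called *cells*. We assume that $X$ has a symmetric density, which changes by a factor of at most $\kappa$ when one point is moved within its cell. The numbers of points in the cells may have any joint distribution. Independent uniform points have $\kappa=1$. An index $i$ is *accompanied* if the cell of $x_i$ holds at least three points.

The unknown map $F$ assigns to input $i$ an output $F_i(X)\in\mathbb R^p$. Except in Sect. 4.1, $p\ge2$. We call $F$ *admissible* if it has the following properties.

**(A1) Symmetry.** $F_i(\tau X)=F_{\tau(i)}(X)$ for every permutation $\tau$, where $(\tau X)_i=x_{\tau(i)}$.

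**(A2) Continuity.** $\max_i|F_i(X)-F_i(X')|\le L\max_i|x_i-x_i'|$ whenever $x_i$ and $x_i'$ share a cell for every $i$.

**(A3) Spread.** For all $r>0$ and $y\in\mathbb R^p$,
$$\mathrm E\,\#\{j\ne1:|F_j-F_1|\le r\}\le Br^p,\qquad \mathrm E\,\#\{j:|F_j-y|\le r\}\le Br^p .$$

Condition (A3) makes the typical spacing of the outputs the unit of length. Outputs need not be close to their inputs.

We observe $T$ independent training samples $(X,Y)$. Each output $F_i(X)$ is detected with probability $q>0$ and perturbed by $N(0,\sigma^2I)$ noise, where $q$ and $\sigma$ are known. The unordered set $Y$ consists of the detected outputs and a fixed number $o\le Am$ of outliers. The scene, detections, noise terms and individual outliers are independent. The distributions of the outliers are arbitrary and unknown, but the same in every sample. Inputs with undetected outputs play the role of input outliers.

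The goal is a small *ordered error*
$$\mathrm{err}_\epsilon(F,G)=\frac1m\,\mathrm E\,\#\{\text{accompanied } i:\ |F_i(X)-G_i(X)|>\epsilon\}. \tag{1}$$

Positive constants $C,c$ may depend on $p,\ell,\kappa,L,B,q,A$ and on the tolerance $\alpha$ introduced below. They never depend on $m,T,\sigma$ or $\epsilon$. Symbols introduced in a proof are local to it.

### 2.2 Set Predictors and Channel Representations

A *set predictor* is any measurable rule that assigns a finite multiset $S(X)\subset\mathbb R^p$ to a scene. It need not be continuous. Write $\{F\}$ for the multiset of outputs of $F$. The *set error* counts missed outputs and *stray* predictions:
$$\eta_\epsilon(F,S)=\frac1m\,\mathrm E\Big[\#\{i:\mathrm{dist}(F_i,S)>\epsilon\}+\#\{z\in S:\mathrm{dist}(z,\{F\})>\epsilon\}\Big]. \tag{2}$$

The objective of [11] controls this error, even for a nonlinear fit. Let $\mathrm{enc}$ be the encoding by tensor-product quadratic B-splines on a grid of spacing $h$. Let $\hat{\mathbf u}(X)$ be any prediction of $\bar{\mathbf u}=\sum_i\mathrm{enc}(F_i(X))$, and let $S$ consist of the channel centers where $\hat{\mathbf u}\ge2^{-p-1}$. For $\epsilon=\tfrac32h\sqrt p$,
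$$\eta_\epsilon(F,S)\le 4^{p+1}\,\mathrm E\|\hat{\mathbf u}-\bar{\mathbf u}\|^2/m . \tag{3}$$
Indeed, $\bar{\mathbf u}$ vanishes at a stray center. A center that is nearest to $k\ge1$ missed outputs is not in $S$, although $\bar{\mathbf u}\ge k2^{-p}$ there.

### 2.3 Solution Method

A predictor can only be trusted on scenes distributed like the training data. We therefore need exchanges that preserve the distribution.

**Lemma 1** *Any two points of a cell can be exchanged by a random motion within the cell, over times $0\le t\le1$ and at speed at most $\ell$, so that points that start independent and uniform are independent and uniform at every time.*

*Proof.* Treat each coordinate separately, scaled to $[0,1]$. Let $z$ be the midpoint of the two values and $h=\min(z,1-z)$. Let $\mathrm{tri}$ be the 2-periodic function equal to $1-2|t|$ on $[-1,1]$. Write the two values as $z\pm h\,\mathrm{tri}(\phi)$, choosing between the two solutions $\phi\in[-1,1]$ by a fair coin. At time $t$, use $z\pm h\,\mathrm{tri}(\phi+t)$. For uniform points, $\phi$ is uniform and independent of $z$, so the distribution is preserved. The speed is $2h\le1$, and $\mathrm{tri}(\phi+1)=-\mathrm{tri}(\phi)$. ∎

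Given $S$, a scene $X$ and a radius $0<r\le1$, put $J=\lceil L\ell/r\rceil$ and $M=\lceil225\log m\rceil$. The *exchange decoder* works as follows.

1. For each of $M$ rounds, choose disjoint pairs of indices that share a cell, using only the cell memberships. The *signature* of $i$ is the binary word recording the rounds in which $i$ is paired. Require the signature of each accompanied index to differ from every other signature in at least $M/3$ places.
2. Choose a maximal subset $S_0\subset S(X)$ with pairwise distances greater than $2r$.
3. In each round, start from $X$ and exchange all the chosen pairs simultaneously by Lemma 1. Evaluate $S$ at times $0,1/J,\dots,1$. Follow each $z\in S_0$ by moving at each step to the nearest predicted point, if there is one. Record the bit 1 if it ends more than $2r$ from $z$, and 0 otherwise.
4. Let $G_i(X)$ be a point of $S_0$ whose recorded word differs from the signature of $i$ in fewer than $M/6$ places. If there is none, choose $G_i(X)$ arbitrarily.

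For step 1, choose $\lfloor n/3\rfloor$ random disjoint pairs in every cell with $n$ points. An accompanied index is then paired with probability between $2/5$ and $2/3$. Its bit differs from that of any other index with probability at least $2/5$. By Hoeffding's inequality, the requirement fails with probability at most $\binom m2e^{-2M/225}<1/2$, in which case we draw again.

The decoder evaluates $S$ only $O(r^{-1}\log m)$ times and uses no further data.

## 3 Theoretical Properties

### 3.1 The Ideal Ordered Problem

Suppose first that the correspondences are known and that $F$ lies in a finite family $\mathcal F$. A candidate with $\mathrm{err}_\epsilon>\alpha$ is wrong by more than $\epsilon$ at $cmT$ detected outputs, except with probability $e^{-cT}$. Least squares therefore reaches $\mathrm{err}_\epsilon\le\alpha$ with probability $1-\gamma$ once
$$T\ge C\Big(1+\frac{\sigma^2}{m\epsilon^2}\Big)\log\frac{2|\mathcal F|}{\gamma}. \tag{4}$$
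The term $\sigma^2/(m\epsilon^2)$ is already needed to distinguish $F$ from a translate by $3\epsilon$.

### 3.2 The Correspondence-free Problem

**Theorem 1** *Let $F$ be admissible and $0<\epsilon\le r\le1$. Then, with $C$ independent of $r$,*
$$\mathrm{err}_\epsilon(F,G)\le C\Big(r^{p-1}+\frac{\eta_\epsilon(F,S)}{r}\Big) \tag{5}$$
*in each of the following cases:*

*(a) $G$ is admissible and $S=\{G\}$;*

*(b) $\kappa=1$, $S$ is any set predictor, and $G$ is the output of the exchange decoder.*

To state the other two results, put $\bar\sigma=\max(\sigma,2)$ and
$$\lambda=\bar\sigma\sqrt{\log\bar\sigma},\qquad K_\epsilon=\min\Big\{m,\ \big(\log(e/\epsilon)\big)^{(p+1)/(p+2)}\Big\}.$$

**Theorem 2** *For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $\epsilon,\gamma\in(0,1]$ and $\delta=\epsilon e^{-CK_\epsilon\lambda}$. Let $\mathcal F$ be a finite family of admissible maps, one of which is within $\delta$ of $F$ at every output of every scene. If*
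$$T\ge C\Big(1+\frac1{m\delta^2}\Big)\log\frac{2|\mathcal F|}{\gamma}, \tag{6}$$
*then an estimator $\hat F$ based on the unordered samples has $\mathrm{err}_\epsilon(F,\hat F)\le\alpha$ with probability at least $1-\gamma$.*

**Theorem 3** *Let $d=p$, $q=1$ and $o=0$. There are constants $c,\sigma_0,\ell,L,B$, depending only on $p$, with the following property. Let $\sigma\ge\sigma_0$ and $m=3(2N+1)^p$ for an integer $N\ge\lambda$. Then there are a scene distribution with $\kappa=1$ and two admissible maps with*
$$\mathrm{err}_{cN}(F,G)\ge c,$$
*for which the distributions of $T$ training samples are within total variation distance $Tme^{-c\lambda}$.*

We discuss the consequences first and give the proofs in Sects. 3.3–3.5.

Optimizing $r$ in (5) gives $\mathrm{err}_\epsilon\le C(\epsilon^p+\eta_\epsilon)^{1-1/p}$. In particular, two admissible maps with the same output sets agree almost surely at every accompanied index. With a single cell and $m\ge3$, the sets determine the whole map. By (3) and part (b), any accurate regression of the summed channel vector also contains the correspondences when $\kappa=1$.

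Three points are needed. If every cell holds two points, swapping their outputs gives another admissible map with the same sets. Sect. 4.1 shows that $p\ge2$ is needed as well.

For bounded $\sigma$ and fixed accuracy, (6) is within a constant factor of the ordered bound (4), whatever the set size. For any fixed $\sigma>0$, we have $\delta=\epsilon^{1+o(1)}$ uniformly in $m$, and $\delta$ is of order $\epsilon$ if $m$ is also fixed. Since $\mathcal F$ may be a net of a non-parametric class, the usual rate exponents are preserved.

For large $\sigma$ and fixed accuracy, the factor $\sigma^2$ in (4) becomes $e^{C\lambda}$. This is far below the factor $e^{c\sigma^2}$ paid by linear deconvolution at unit resolution, and Theorem 3 shows that the exponent $\lambda$ is the right one. The two maps in that theorem disagree by a fixed fraction of the diameter of the scene. Thus even a coarse idea of where the inputs go can require $e^{c\lambda}$ observed points.

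### 3.3 Proof of Theorem 1

By (A2), every output moves by at most $r$ in each of the $J$ steps of an exchange. Also, $J+1\le C/r$. Write $\eta=\eta_\epsilon(F,S)$.

**(a)** Call a scene *clean* if

- no other output of $G$ lies within $2r$ of $G_1$, and
- some $F_j$ lies within $\epsilon$ of $G_1$ and has no other output of $F$ within $4r$.

This $j$ is then unique. Among the outputs of $G$ with no neighbor within $2r$, at most one lies within $\epsilon$ of any given $F_j$. Counting indices, and using symmetry and (A3), gives
$$\mathrm P(\text{not clean})\le B(2r)^p+\eta+B(4r)^p. \tag{7}$$

If index 1 is accompanied, let $k_1,k_2$ be the two smallest other indices in its cell. For $k\in\{k_1,k_2\}$, exchange $x_1$ and $x_k$ by Lemma 1. Given the cell memberships and the other points, the density of $(x_1,x_k)$ varies by a factor of at most $\kappa^2$. At each time, the density of the moved scene is therefore at most $\kappa^2$ times the original one. Hence all scenes visited on the two paths are clean, except with probability at most $2(J+1)\kappa^2$ times (7). This is bounded by the right side of (5).

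Suppose they are all clean. If two consecutive scenes have indices $j$ and $j'$, then $|F_j-F_{j'}|\le2r+2\epsilon\le4r$ in the later scene, so $j=j'$. Thus $j$ is constant along each path.

If $j\notin\{1,k\}$, then by (A1) the final scene gives $|G_k(X)-F_j(X)|\le\epsilon$. Hence $|G_k(X)-G_1(X)|\le2r$, although $X$ is clean. It follows that $j\in\{1,k_1\}\cap\{1,k_2\}$. So $j=1$, and $|F_1-G_1|\le\epsilon$.

**(b)** Now call an *index* $i$ clean in a scene if

- no other output lies within $10r$ of $F_i$,
- some point of $S$ lies within $\epsilon$ of $F_i$, and
- every point of $S$ within $5r$ of $F_i$ lies within $\epsilon$ of it.

When the first condition holds, a point violating the third is stray, and it is within $5r$ of no other output. The expected fraction of unclean indices is therefore at most $B(10r)^p+\eta$.

Call $i$ *bad* if at least $M/6$ rounds visit a scene in which it is unclean, and *good* otherwise. Since $\kappa=1$, every visited scene has the distribution of $X$. By Markov's inequality, the expected fraction of bad indices is at most $6(J+1)(B(10r)^p+\eta)$.

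Let $i$ be good, and hence clean in $X$. By maximality, $S_0$ has a point $z$ within $3r$ of $F_i$, and therefore within $\epsilon$. There is only one such point.

Consider a round in which $i$ stays clean. If the followed point is within $\epsilon$ of $F_i$, then its next move has length at most $3r$. It lands within $5r$ of the new $F_i$, and so again within $\epsilon$. It thus ends within $\epsilon$ of $F_{\tau(i)}(X)$, where $\tau$ is the permutation of the round. Its distance from $z$ is at most $2r$ if $\tau(i)=i$, and more than $8r$ otherwise. The recorded bit is correct.

Consequently, $z$ qualifies for $i$ in step 4, and for no other accompanied index. Every point of $S_0$ not obtained in this way is either stray or the only point of $S_0$ within $\epsilon$ of some bad output. Each such point qualifies for at most one accompanied index. The number of errors is therefore at most twice the number of bad indices plus the number of stray points. This proves (5). ∎

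### 3.4 Proof of Theorem 2

By adding noise to $Y$, we may assume $\sigma\ge2$. Let $F^*\in\mathcal F$ be within $\delta$ of $F$. Multiplying $\epsilon$ by a constant only changes $C$. It therefore suffices to achieve $\mathrm{err}_\epsilon(F^*,\hat F)\le\alpha$ for $\epsilon$ below a small constant. Theorem 1(a) then gives a constant $\beta>0$ such that, for admissible maps,
$$\mathrm{err}_\epsilon(G,H)>\alpha\quad\Longrightarrow\quad\eta_\epsilon(G,\{H\})\ge\beta. \tag{8}$$

**Witnesses.** Fix $G,H\in\mathcal F$ and two independent scenes $X,X'$. The *atoms* are the $4m$ entries of the lists $G(X),H(X'),H(X),G(X')$. Let $\mu$ be the signed measure giving mass $+1$ to each entry of the first two lists and $-1$ to each of the others. For constants $r\le1$ and $A_1$, an atom $z$ of $G(X)$ or $H(X)$ is a *witness* if

**(W1)** no other atom lies within $\epsilon$ of $z$, and at most one lies within $r$;

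**(W2)** $\sum_v(1+|v-z|)^{-p-1}\le A_1$, where the sum is over all atoms.

We claim that for small $r$, large $A_1$ and $\epsilon\le r$, the conclusion of (8) implies
$$\mathrm E\,\#\text{witnesses}\ge\beta m/2. \tag{9}$$

Take an atom of $G(X)$ farther than $\epsilon$ from $H(X)$. It can violate (W1) only if it has another atom of $G(X)$ within $2r$, an atom from $X'$ within $r$, or two atoms of $H(X)$ within $r$. The first two cases are bounded by (A3). Once the first is excluded, the balls in the third case are disjoint, and each contains a pair from $H(X)$ at distance at most $2r$. The same holds with $G,H$ interchanged. So (W1) removes at most $8mB(2r)^p$ atoms in expectation.

For $R\ge1$, let $n_Q$ count the atoms in a grid cube $Q$ of side $R$. The number of pairs of atoms within distance $R$ is at most $3^p\sum_Qn_Q^2$. Applying (A3) to each list bounds its expectation by $CmR^p$. Summing over dyadic $R$ and using Markov's inequality, (W2) removes at most $Cm/A_1$ atoms in expectation. This proves (9).

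**A local test.** For a function $u$ with $|1+u|\le1$, define
$$\Pi_Y(u)=\prod_{y\in Y}(1+u(y)),\qquad \Phi_{G,X}(u)=\prod_i\big(1+\tilde u(G_i(X))\big),$$
where $\tilde u(\theta)$ is $q$ times the mean of $u$ under $N(\theta,\sigma^2I)$. Both products have modulus at most 1. If $G$ generates the data, then
$$\mathrm E[\Pi_Y(u)\mid X]=O(u)\,\Phi_{G,X}(u),$$
where $O(u)$ is the product of $1+\mathrm Eu(y)$ over the outliers $y$. Put
$$\Delta(u)=\Phi_{G,X}(u)\Phi_{H,X'}(u)-\Phi_{G,X'}(u)\Phi_{H,X}(u).$$

With $s=c_1\sigma^{-p-1}$ for a small constant $c_1$, we use the functions
$$u(y)=s\,e^{-|y-z|^2/2\sigma^2}\big(\zeta e^{\mathrm ik\cdot(y-z)}-1\big),\qquad k\in\mathbb R^p,\ |\zeta|\le1. \tag{10}$$
They all satisfy $|1+u|\le1$.

**Lemma 2** *For every witness $z$, some function $u_z$ of the form (10) has $|\Delta(u_z)|>\delta_0:=\epsilon e^{-CK_\epsilon\lambda}$.*

*Proof.* Take $z=0$. Gaussian integration gives
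$$\tilde u(\theta)=a(\theta)\big(\zeta e^{-\sigma^2|k|^2/4}e^{\mathrm ik\cdot\theta/2}-1\big),\qquad a(\theta)=qs2^{-p/2}e^{-|\theta|^2/4\sigma^2}.$$
By (W2), $\sum_v|\log(1+\tilde u(v))|\le Cs\sigma^{p+1}\le1/10$ for small $c_1$. Hence
$$|\Delta(u)|\ge\tfrac12\Big|\int\log(1+\tilde u)\,d\mu\Big|.$$

Let $b=a/(1-a)$. For $n\ge1$, put $V=(b/b(0))^n$, so that $0<V\le V(0)=1$. Take $k=2\xi/n$, and apply Cauchy's estimate to the coefficient of $\zeta^n$ in the last integral. This gives
$$\max_{|\zeta|=1}|\Delta(u)|\ge\frac{b(0)^n}{2n}\,e^{-\sigma^2|\xi|^2/n}\,\Big|\int V(\theta)e^{\mathrm i\xi\cdot\theta}\,d\mu(\theta)\Big|. \tag{11}$$

It remains to find a low frequency $\xi$ at which the integral is large. Let $M=\lceil C\log(e/\epsilon)\rceil$ and $R=M^{1/(p+2)}$. Writing $\mathrm{sinc}\,t=(\sin t)/t$, let $\phi(\theta)$ be the product of

- $\prod_{j=1}^p\mathrm{sinc}^M(2\sqrt p\,\theta_j/R)$;
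- $\cos(\pi\,\theta\cdot v/2|v|^2)$ for every atom with $r<|v|\le R$;
- $\sin((v-\theta)\cdot v/|v|)$ for the atom with $\epsilon<|v|\le r$, if there is one.

Then $|\phi(0)|\ge\epsilon/2$, and $\phi$ vanishes at all other atoms within distance $R$. Beyond that distance, $|\phi(v)|\le(R/2|v|)^M$. By (W2), these values sum to at most $2^{-M}(2R)^{p+1}A_1\le\epsilon/4$. Therefore $|\int V\phi\,d\mu|\ge\epsilon/4$.

Each factor, and hence $\phi$, is a superposition of exponentials $e^{\mathrm i\xi\cdot\theta}$ with total absolute weight at most 1. By (W2) there are at most $CR^{p+1}$ cosines, so the frequencies of $\phi$ are bounded by $C(M/R+R^{p+1})$. Alternatively, we can omit the sinc factors and use a cosine for every atom beyond $r$, which bounds the frequencies by $Cm$.

Thus the integral in (11) has modulus at least $\epsilon/4$ for some $|\xi|\le CK_\epsilon$. Finally, $b(0)\ge\sigma^{-C}$. The choice $n=\lceil K_\epsilon\sigma/\sqrt{\log\sigma}\rceil$ makes both $n\log\sigma$ and $\sigma^2|\xi|^2/n$ at most $CK_\epsilon\lambda$. ∎

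By continuity, $u_z$ can be chosen from a fixed countable set of parameters $(k,\zeta)$, and hence measurably.

**The estimator.** By (W1), a cube of diameter $r$ contains at most two witnesses. For small $c_1$, every $y$ therefore satisfies
$$\sum_z|u_z(y)|\le Cs\sigma^p\le\min\{1,\beta/4A\}. \tag{12}$$
For two samples $(X,Y)$ and $(X',Y')$, define
$$W_{G,H}=\mathrm{Re}\sum_z\frac{\delta_0}{\Delta(u_z)}\Big[\Pi_Y(u_z)\Phi_{H,X'}(u_z)-\Pi_{Y'}(u_z)\Phi_{H,X}(u_z)\Big].$$
Let $\bar W_{G,H}$ be its average over $\lfloor T/2\rfloor$ disjoint pairs of samples, and put $t=\beta\delta_0m/32$. The estimator returns any $H\in\mathcal F$ with $\bar W_{G,H}\le2t$ for all $G\in\mathcal F$, if there is one.

Condition on the scenes. If $H$ generates the data, then $W_{G,H}$ has mean zero. If $G$ does, its mean is
$$\delta_0\sum_z\mathrm{Re}\,O(u_z)\ge\delta_0\big(\#\text{witnesses}-\beta m/4\big).$$
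Here we used (12), and the fact that $|O(u)-1|$ is at most the sum of $\mathrm E|u(y)|$ over the outliers.

Moving one output by $\delta$ changes its Gaussian density by at most $\delta/\sigma$ in $L^1$. By (12), generating the data from $F$ instead of $F^*$ changes each mean by at most $2m\delta/\sigma$. This is at most $t$ if the constant in the theorem is large enough.

McDiarmid's inequality [12] states that a function of $n$ independent variables, each able to change it by at most 2, deviates from its mean by $x$ or more with probability at most $2e^{-x^2/2n}$. By (12), changing or deleting one observed point changes $W_{G,H}$ by at most 2. So $\bar W_{G,H}$ is less than $t$ from its conditional mean, except with probability $2e^{-cTm\delta_0^2}$.

If $\mathrm{err}_\epsilon(F^*,H)>\alpha$, then (9) and Hoeffding's inequality show that the average number of witnesses for $(F^*,H)$ is at least $3\beta m/8$, except with probability $e^{-cT}$.

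Outside these events, $\bar W_{G,F^*}<2t$ for all $G$, whereas $\bar W_{F^*,H}>4t-t-t=2t$ for every such $H$. A union bound over $\mathcal F$ completes the proof. ∎

### 3.5 Proof of Theorem 3

Put $w=\lambda/(30\sqrt p)$, and take $\sigma$ large throughout, so that in particular $w\ge\sigma$. Let $\rho_z$ be the density of $N(z,\sigma^2I)$, continued analytically to $z\in\mathbb C^p$. For a list $\theta$ of points, let $P_\theta$ be the density of their noisy copies in uniformly random order. Write $\partial_vP_\theta$ for its derivative when the points move with velocities $v_i$.

We first show that a motion that is nearly invisible to analytic functions is nearly invisible in the data. Let $D=\{z\in\mathbb C^p:|z|_\infty<4w\}$.

**Lemma 3** *Let $\theta_1,\dots,\theta_n\in[-w,w]^p$, with $w^p\le n\le Cw^p$ and $|v_i|\le C$. Suppose that*
$$\Big|\sum_iv_i\cdot\nabla\phi(\theta_i)\Big|\le e^{-c_1w} \tag{13}$$
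*for every holomorphic $\phi$ on $D$ with $|\phi|\le1$. Then $\|\partial_vP_\theta\|_1\le e^{-c_2w}$.*

*Proof.* Let $\Lambda=\sigma^{1/4}$, $\bar\rho=\frac1n\sum_i\rho_{\theta_i}$ and $e_z=\rho_z/\bar\rho\in L^2(\bar\rho)$. Convexity and Gaussian integration give, for $|z|_\infty\le8w$,
$$\|e_z\|^2\le\max_ie^{|z-\theta_i|^2/\sigma^2}\le\Lambda .$$
The inequality $|y-\theta|^2\le2|y|^2+2|\theta|^2$ shows that $\rho_*=\min_i\rho_{\theta_i}$ has mass at least $2^{-p/2}e^{-pw^2/\sigma^2}\ge1/\Lambda$.

The positive operator $\frac1n\sum_ie_{\theta_i}\otimes e_{\theta_i}$ has trace at most $\Lambda$ and fixes $\psi_0=1$. If $\int\psi\rho_*=0$, then Cauchy–Schwarz gives
$$\Big(\int\psi\rho_{\theta_i}\Big)^2\le(1-1/\Lambda)\int\psi^2\rho_{\theta_i}.$$
By the min-max principle, all its other eigenvalues $\mu_a$, $a\ge1$, are at most $1-1/\Lambda$.

Take a real orthonormal eigenbasis $\psi_a$ and independent standard complex Gaussians $g_a$. Define the random entire function
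$$Z(z)=\sum_{a\ge0}g_a\int\psi_a\rho_z=g_0+Z^\perp(z).$$
Then $\frac1n\sum_i|Z(\theta_i)|^2=|g_0|^2+Q$, where $Q=\sum_{a\ge1}\mu_a|g_a|^2$. Both $Q$ and $U=\sup_D|Z^\perp|$ are independent of $g_0$. With $t=1+1/(2\Lambda)$, we have
$$\mathrm E_{g_0}(|g_0|^2+Q)^k\le k!\,e^Q,\qquad \|e^Q\|_t\le e^{2\Lambda^2},\qquad \mathrm E\,e^{U^2/C\Lambda}\le2. \tag{14}$$
The first bound holds because $|g_0|^2$ is exponential. The second follows from $\mathrm Ee^{tQ}=\prod_{a\ge1}(1-t\mu_a)^{-1}$ and $1-t\mu_a\ge1/(2\Lambda)$. For the third, Cauchy's formula bounds $U^2$ by $4^p$ times the average of $|Z^\perp|^2$ over the torus $|z_1|=\dots=|z_p|=8w$, and Jensen's inequality applies.

Wick's formula gives, for any two lists,
$$\int\frac{P_\theta P_{\theta'}}{\bar\rho^{\otimes n}}=\frac1{n!}\,\mathrm{per}\big(\langle e_{\theta_i},e_{\theta'_j}\rangle\big)=\frac1{n!}\,\mathrm E\prod_iZ(\theta_i)\overline{Z(\theta_i')} .$$
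Differentiate in both lists with $\bar\rho$ fixed, and apply Cauchy–Schwarz:
$$\|\partial_vP_\theta\|_1^2\le\frac{\mathrm E|\mathcal D|^2}{n!},\qquad \mathcal D=\sum_iv_i\cdot\nabla Z(\theta_i)\prod_{j\ne i}Z(\theta_j). \tag{15}$$
We bound the contributions of three events that together cover the probability space.

*If $U\le|g_0|/2$,* apply (13) to $\log(Z/g_0)$. The arithmetic-geometric mean inequality gives $|\mathcal D|^2\le e^{-2c_1w}(|g_0|^2+Q)^n$. By (14), the contribution to (15) is at most $e^{2\Lambda^2-2c_1w}$.

*If $U>\sqrt n/20$,* use $|\nabla Z(\theta_i)|\le CU$ to obtain $|\mathcal D|^2\le Cn^2U^2(|g_0|^2+Q)^{n-1}$. By (14) and Hölder's inequality with exponents $t$ and $2\Lambda+1$, the contribution is at most
$$Cn\,\mathrm E\big[U^2e^Q;\,U>\sqrt n/20\big]\le Cn\Lambda^2e^{2\Lambda^2-cn/\Lambda^2}.$$

*If $|g_0|<2U\le\sqrt n/10$,* then $|Z|^2\le n/40$ on $D$. The contribution is at most $Cn^3(n/40)^{n-1}/n!\le Ce^{-n}$.

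Since $\Lambda^2\le\sqrt w$ and $n\ge w^2$, all three contributions are at most $e^{-cw}$. ∎

**The scene.** Let the *sites* be $s\in\{-N,\dots,N\}^p$, and put $R=2N+1$. Place three independent uniform points in each cell $s+[-\frac14,\frac14]^p$, and list all points in random order.

Let $s_i$ be the site of $x_i$, and let $b_i$ be $x_i$ minus the centroid of its triple. Then $|b_i|_\infty\le1/3$. Call a site *inner* if $|s|_\infty\le N/4$. Put $b_i^*=b_i$ at inner sites and $b_i^*=0$ elsewhere. We will start with each inner triple collapsed onto its site and open it by an invisible motion.

**The motion.** Let $K$ be a small constant depending on $p$. In bounds of the form $CK$ below, $C$ does not depend on $K$. Let $\chi_0$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]^p$ and vanishes outside $[-2,2]^p$. Let $\chi$ be the $R$-periodization of $K^p\chi_0(Kx)$.

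For a list with $|\theta_i-s_i|_\infty\le1$, define vectors $h_s$ and $a_i$ by
$$3h_s=-\sum_ia_i\big[\chi(s-\theta_i)-\chi(s-s_i)\big],\qquad a_i=b_i^*+h_{s_i}. \tag{16}$$
For any two such lists,
$$\sum_i|\chi(s-\theta_i)-\chi(s-\theta_i')|\le CK\max_i|\theta_i-\theta_i'|.$$
Hence (16) is a contraction for small $K$. Its solution $h$ is bounded by $CK$, and is $CK$-Lipschitz in $(\theta,X)$ in the maximum norm when the sites $s_i$ are fixed.

Let $\xi\in\frac{2\pi}R\mathbb Z^p$ with $|\xi|_\infty\le K$. Poisson summation gives $\sum_s\chi(s-y)e^{\mathrm i\xi\cdot s}=e^{\mathrm i\xi\cdot y}$. The $a_i$ at site $s$ sum to $3h_s$. Multiplying (16) by $e^{\mathrm i\xi\cdot s}$ and summing over $s$ therefore yields
$$\sum_ia_ie^{\mathrm i\xi\cdot\theta_i}=0. \tag{17}$$

Put $M=\lfloor Kw/4\rfloor$. Let $\omega$ be the probability density proportional to $\prod_j\mathrm{sinc}^{2M}(Kx_j/2M)$. Its spectrum lies in $[-K,K]^p$. Each factor has integral at least 1, so
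$$0\le\omega(x)\le\min\big\{1,(w/2|x|_\infty)^{2M}\big\}. \tag{18}$$
Define $\Omega(x)=\int_{|z|_\infty\le N/2}\omega(x-z)\,dz\in[0,1]$. By Bernstein's inequality, its partial derivatives are at most $K$ in modulus. By (18), $1-\Omega(x)\le K$ for $|x|_\infty\le N/4+1$. Now solve
$$\dot\theta_i=\Omega(\theta_i)\,a_i,\qquad\theta_i(0)=s_i+b_i-b_i^*, \tag{19}$$
and set $F_i(X)=\theta_i(1)$.

**Admissibility.** The difference $\dot\theta_i-b_i^*$ is bounded by $CK$ and is $CK$-Lipschitz in $(\theta,X)$. So the solution stays in the region $|\theta_i-s_i|_\infty\le1$. By Gronwall's inequality,
$$F_i=s_i+b_i+E_i(X),$$
where $E$ is bounded by $CK$ and is $CK$-Lipschitz. This gives (A2), and (A1) holds by construction.

For small $K$, outputs of different cells are at least $1/4$ apart. Within a cell, swapping $x_i$ and $x_j$ shows that $|E_i-E_j|\le CK|x_i-x_j|$. Hence $|F_i-F_j|\ge|x_i-x_j|/2$. Moving $x_i$ alone moves $b_i$ two thirds as far, and so moves $F_i$ at least half as far. Since all outputs remain near their sites, these facts give (A3).

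Let $X^-$ be the scene obtained by translating the triple at each inner site $s$ to the site $-s$, and define $G(X)=F(X^-)$. Since $X^-$ has the distribution of $X$, the map $G$ is admissible. At inner sites $|F_i-G_i|\ge2|s_i|_\infty-1$, so $\mathrm{err}_{cN}(F,G)\ge c$.

**Indistinguishability.** The initial points in (19) form the same multiset for $X$ and $X^-$. It therefore suffices to prove, for every scene and time, that
$$\|\partial_{\dot\theta}P_\theta\|_1\le me^{-cw}. \tag{20}$$
The velocity in (19) is the integral over $|z|_\infty\le N/2$ of the velocities $v_i=\omega(\theta_i-z)a_i$. The derivative is linear in the velocity, so we can treat each $z$ separately. The box $z+[-w,w]^p$ contains between $w^p$ and $Cw^p$ points.

For a multi-index $\nu$ with $|\nu|\le M$, the function $\omega(x)(x/w)^\nu$ has spectrum in $[-K,K]^p$. Its $R$-periodization is a combination of the exponentials in (17). Outside $[-w,w]^p$, the function is bounded by $4^{-M}(w/|x|_\infty)^M$. Applying (17) and discarding the terms outside the box gives
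$$\Big|\sum_{\theta_i\in\text{box}}v_i\Big(\frac{\theta_i-z}w\Big)^\nu\Big|\le Cw^p4^{-M}.$$
For $|\nu|>M$, the same sum is at most $Cw^p$.

If $|\phi|\le1$ on $z+D$, then the Taylor coefficients of each partial derivative of $\phi$, in the variable $(x-z)/w$, are at most $2^{-|\nu|}$. Summing over $\nu$ bounds the left side of (13) by $Cw^p2^{-M/2}\le e^{-c_1w}$.

Lemma 3 thus applies to the points in the box. Appending the remaining noisy points and shuffling cannot increase an $L^1$ norm. Moving those remaining points contributes at most the sum of their $|v_i|/\sigma$, which is at most $Cw^p4^{-M}$ by (18). Integration over $z$ proves (20). Integrating in time and summing over the $T$ samples proves the theorem. ∎

## 4 Examples

### 4.1 1D Example

Let $m\ge3$ points be independent and uniform in the single cell $[0,m]$, with mean $\bar x$. Define
$$a(X)=\min_{i\ne j}|x_i-x_j|-\tfrac12,\qquad F_i=\bar x+a(X)(x_i-\bar x).$$
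Let $G=F$ where $a\le0$. Where $a>0$, give each input the output of its cyclic successor in increasing order.

All outputs coincide when $a=0$, so both maps are Lipschitz. The event $|F_1-F_2|\le r$ forces $|a|\le4r$ or $|x_1-x_2|\le4r$. A common shift of the inputs shifts every output equally, so the outputs have bounded densities. Both maps are therefore admissible with $p=1$, for constants depending on $m$. They have identical output sets, yet differ with positive probability. On a line, outputs can exchange identities when they cross.

### 4.2 2D Example

Let the inputs be independent and uniform in a square of area $m$. Consider
$$F_i(X)=f\big(x_i+V_i(X)\big),$$
where $f$ is bi-Lipschitz, for instance a large rotation. The interaction $V$ is any map that satisfies (A1) and is $\frac12$-Lipschitz in the maximum norm. Swapping two inputs gives $|V_i-V_j|\le|x_i-x_j|/2$, and (A3) follows as in Sect. 3.5. With cells of area $v$, an index fails to be accompanied with probability at most $Ce^{-cv}$. Theorems 1 and 2 therefore cover all but an arbitrarily small fraction of the percepts.

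Independence of the inputs does not remove the exponential cost. With $m$ unit cells, at least $m/20$ cells hold exactly three points, with probability tending to one. Take the largest $N$ with $(2N+1)^2\le m/20$, and suppose $N\ge\lambda$. Identify the first $(2N+1)^2$ such cells with those of Sect. 3.5, and apply the two maps constructed there, with their outputs placed away from the square. Leave all other points fixed, or all points if there are too few triples. Since (A2) only concerns moves within cells, the resulting maps are admissible, and they satisfy the conclusion of Theorem 3.

## 5 Conclusions

Correspondence-free learning does not need superposition. Under the assumptions of Sect. 2.1, predicting the output set already determines which output belongs to which input, provided three points can trade places and the outputs have at least two dimensions. At fixed accuracy, the missing correspondences cost a constant factor in data while the noise is comparable to the spacing. Beyond that, the worst-case factor is $\exp(\Theta(\sigma\sqrt{\log\sigma}))$.

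The exchange decoder is efficient, but the estimator of Theorem 2 searches the whole family. An efficient version remains open, as do the constant in the exponent and the removal of the factor $\epsilon^{-o(1)}$ for unbounded $m$.
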